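# Cutting One Link Gives Asymptotically Optimal Additive Error for Routing in WDM Rings Unless P = NP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a network with $k$ wavelengths, integer edge capacities and a set of requests with profits. Li, Li, Wang and Zhao found a most profitable routing on a chain in polynomial time, and obtained a 2-approximation on a ring by deleting one edge. If some edge has capacity $c\le k$, their ring algorithm loses at most $c$ times the largest profit.

We prove matching lower bounds for polynomial-time algorithms, assuming $P\ne NP$. They hold for unit profits, with one edge of capacity $c$ and all others of capacity $k$. Fix $0<\varepsilon<1/2$. If $1\le c\le k^{1-\varepsilon}$, the additive error $c$ cannot be lowered even to $c-1$. In particular, closing a chain with one edge of capacity one makes the problem *NP*-hard. If all capacities equal $k$, the error $k$ cannot be lowered to $k-k^{1/2+\varepsilon}$, and on bidirected rings the error $2k$ cannot be lowered to $2(k-k^{1/2+\varepsilon})$. For fixed $c$, the ratio 2 can be improved to $1+c/k$, but not to $1+k^{-1-\varepsilon}$.

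**Keywords:** routing, path coloring, additive approximation, hardness of approximation

## 1. Introduction

In a wavelength division multiplexing (WDM) network without converters, a connection occupies the same wavelength, or *color*, along its whole route. On a chain this restriction is harmless, because paths of load at most $k$ can always be colored with $k$ colors. On a ring it is not. The standard remedy is to give up one link and solve the remaining chain exactly. We ask how much of the resulting loss can be avoided.

Maximum $k$-colorable sets of intervals can be found in polynomial time (Yannakakis and Gavril, 1987), also with weights (Carlisle and Lloyd, 1995). For rings, Wan and Liu (1998) proved that maximizing the number of served requests is *NP*-hard and achieved the ratio $e/(e-1)$. The ratio was lowered to $3/2$ by Nomikos et al. (2003) and to $4/3$ by Caragiannis (2009). Li et al. (2005) added profits and edge capacities to the model. They solved chains exactly and gave 2-approximations for rings and bidirected rings. With profits but no separate capacities, Bian and Gu (2009) obtained the ratio $3/2$.

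Capacities alone cause little difficulty for unit profits. Without the coloring constraint, the ring problem is polynomial for prescribed routes (Adamy et al., 2002), and can be solved to within three requests when routes must be chosen (Anand and Erlebach, 2003). Deciding whether a given set of paths on a ring is $k$-colorable is *NP*-complete (Garey et al., 1980), but becomes polynomial when some edge carries a bounded number of them (see Marx, 2006). Thus the hardness of coloring does not settle rings with an edge of bounded capacity. We know of no earlier hardness result for such rings, and of no earlier additive lower bound that approaches the loss of the cut.

We use the model of Li et al. (2005). A *request* is a pair of nodes, and it is served by one of the two paths joining them. A set of paths is *$k$-feasible* if each edge $e_j$ lies on at most $c_j$ of them and they can be colored with $k$ colors so that paths of one color are edge-disjoint.

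**Maximizing Profits in Rings (MPR)**

INSTANCE: $k$ colors, a ring with positive integer capacities $c_1,\dots,c_n$, and $m$ requests with positive profits;

QUESTION: Serve a subset of the requests of largest total profit by a $k$-feasible set of paths.

**Maximizing Throughput in Rings (MTR)** is the case in which all profits are 1 and all capacities are $k$.

**Maximizing Profits in Bidirected Rings (MPBR)**

INSTANCE: $k$ colors, a bidirected ring with capacity $c'$ on every clockwise arc and $c''$ on every counterclockwise arc, and $m$ ordered requests with positive profits;

QUESTION: As for MPR, with directed paths. Paths in opposite directions do not conflict.

Let $p_{\max}$ be the largest profit. An algorithm has *additive error* $g$ if it always returns a solution of profit at least $OPT-g\,p_{\max}$. An optimal solution has at most $\min\{k,c_j\}$ paths through $e_j$. Hence Algorithm MPR of Li et al., which tries all single-edge cuts, has additive error $\min\{k,c_1,\dots,c_n\}$. For the same reason, their Algorithm MPBR has additive error $2k$.

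Our results are summarized below. Here $0<\varepsilon<1/2$ is fixed, and the lower bounds hold for unit profits.

| Instances | Polynomial time | Impossible unless $P=NP$ |
|---|---|---|
| MPR, an edge of capacity $c\le k^{1-\varepsilon}$ | error $c$ | error $c-1$ |
| MTR | error $k$ | error $k-k^{1/2+\varepsilon}$ |
| MPBR, $c'=c''=k$ | error $2k$ | error $2(k-k^{1/2+\varepsilon})$ |
| MPR, an edge of fixed capacity $c$ | ratio $1+c/k$ | ratio $1+k^{-1-\varepsilon}$ |

Independent copies of a hard instance would spend many colors for each request lost. The second and third rows require a construction that loses nearly one request per color in each direction used.

Our construction views a coloring as a product of permutations, an idea due to Garey et al. (1980). Letting one distinguished path compete with many interchangeable ones goes back to Even et al. (1976). Related hardness results for weighted jobs and machines working in shifts are due to Kolen and Kroon (1993).

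Section 2 contains the construction. Section 3 derives the bounds for MPR and MTR, and Section 4 treats MPBR. Section 5 concludes.

## 2. A gap construction for routing in rings

The ring will carry $k$ staggered sequences of requests, called lanes. A color that serves a request through the closing edge must work its way from a high lane to a low lane as it goes around the ring. It can do so without loss only if an instance of the following problem has a solution.

**Definition 1** (The rainbow path problem). Given an acyclic digraph $H=(W,A)$, possibly with parallel arcs, distinct vertices $s,t$, and a labelling $\lambda:A\to L$, decide whether $H$ has a *rainbow path*, that is, an $s$-$t$ path whose arcs have distinct labels.

The next lemma is a standard variant of the forbidden-pairs reduction of Gabow et al. (1976).

**Lemma 1.** *The rainbow path problem is NP-hard.*

**Proof:** For a 3-CNF formula with $p$ clauses, take vertices $s=z_0,z_1,\dots,z_p=t$. For each occurrence $o$ of a literal in clause $i$, add a new path from $z_{i-1}$ to $z_i$. It has one arc with a private label and, for every occurrence $o'$ of the opposite literal, one arc labelled $\{o,o'\}$. An $s$-$t$ path selects one occurrence from each clause. It is rainbow exactly when no two selected literals are opposite. □

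Fix an instance with $M=|A|\ge3$, and put $h=|W|+|L|-1$. Number the arcs $a_1,\dots,a_M$ so that the indices increase along every directed path.

### 2.1. Constructing the ring

The parameters are positive integers $b,T,c,k$ with
$$b\le c\le k\qquad\text{and}\qquad Th+b\le k. \tag{1}$$
Put $R=bTM+1$ and
$$q(\tau,j)=(T-\tau)h+j\qquad(0\le\tau\le T,\ 1\le j\le b).$$

**Step 1: Nodes and edges.** The nodes are the triples $(i,x,y)$ with $0\le i\le R$, $1\le x\le k$ and $1\le y\le4$, placed clockwise in lexicographic order. Those with first coordinate $i$ form *block* $i$. An edge inside a block has *type* $(x,y)$ if its first node is $(i,x,y)$.

For $1\le i\le R$, the edge between blocks $i-1$ and $i$ is *bridge* $i$. The edge $e^*$ from block $R$ to block $0$ has capacity $c$. Every other edge has capacity $k$.

**Step 2: Zones.** Divide blocks $1,\dots,R-1$ into $bT$ *zones* of $M$ consecutive blocks. Name them $Z(\tau,j)$, for $1\le\tau\le T$ and $1\le j\le b$, in lexicographic order.

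The *window* of $Z(\tau,j)$ consists of the $h+1$ integers from $q(\tau,j)$ to $q(\tau-1,j)$. Within this zone, identify the disjoint union $W\cup L$ with the window so that $t$ is its least element and $s$ its greatest.

**Step 3: Lanes.** A *schedule* $\theta$ chooses, for each zone $Z$ and each label $\ell$, a block $\theta(Z,\ell)$ of $Z$. Given $\theta$, each *lane* $x\in\{1,\dots,k\}$ has a set of nodes called its *stops*, defined as follows.

- (i) Lane $x$ stops at $(i,x,1)$ in every block $i$ that does not belong to a zone in which $x$ is a label.
- (ii) If $i$ is the $r$-th block of a zone and $a_r=(u,v)$ has label $\ell$, then lane $u$ also stops at $(i,\ell,2)$, and lane $v$ also stops at $(i,\ell,3)$.
- (iii) If $\ell$ is a label in $Z$ and $i_0=\theta(Z,\ell)$, then lane $\ell$ stops at $(i,\ell,1)$ in the blocks $i\le i_0$ of $Z$, and at $(i,\ell,4)$ in the blocks $i\ge i_0$ of $Z$. The three edges from $(i_0,\ell,1)$ to $(i_0,\ell,4)$ form a *hole*.

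List the stops of each lane in order from block $0$ to block $R$. Let $S_\theta$ consist of all pairs of consecutive stops of a lane, except the pairs that bound a hole.

**Step 4: Requests.** The *lane requests* are the members of $\bigcup_\theta S_\theta$. There are also $b$ *closing requests*
$$P_j=\{(R,j,1),\ (0,q(0,j),1)\}\qquad(1\le j\le b).$$
All profits are 1. The *direct* route of a lane request avoids $e^*$, and the direct route of a closing request uses $e^*$. A solution is *direct* if all its routes are. Unless stated otherwise, we identify a request with its direct route.

We record four properties of the construction.

**(A)** Every lane request is either *short*, lying inside a block, or *long*, using exactly one bridge. Each of blocks $1,\dots,R-1$ has two short requests, created by (ii), and there are no others. Every $S_\theta$ contains all short requests and exactly one request of each lane on each bridge.

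**(B)** The only requests that depend on the schedule are
$$\{(i,\ell,y),(i+1,\ell,y)\},\qquad y\in\{1,4\},$$
where blocks $i$ and $i+1$ lie in one zone and $\ell$ is a label in it. Such a request has length $4k$, so it uses exactly one edge of every type. Any other long request, say of lane $x$, starts at or after some $(i,x,1)$ and ends at or before $(i+1,x,1)$. It therefore uses at most one edge of every type.

**(C)** Lane requests with a common end node belong to the same lane.

**(D)** Inside the blocks of a zone, $S_\theta$ has load $k-1$ on the holes and load $k$ elsewhere.

By (B), the instance can be written down in time polynomial in $k$ and $M$. Put
$$U=|S_\theta|+b=kR+2(R-1)+b .$$

**Lemma 2.** *If $H$ has a rainbow path, there is a direct solution of profit $U$.*

**Proof:** Let $\Pi$ be a rainbow path. In every zone, and for every arc $a_r$ of $\Pi$, put the hole of $\lambda(a_r)$ in the $r$-th block. This is possible because these labels are distinct. Place the other holes arbitrarily, and call the schedule $\theta$.

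We color $S_\theta$ clockwise. Color $x$ starts on lane $x$, and every color stays on its current lane, with one exception. Suppose that $i$ is the $r$-th block of a zone and that $a_r=(u,v)$ is an arc of $\Pi$ with label $\ell$. For $y=1,2,3$, the color of the request ending at $(i,\ell,y)$ is then given to the request starting at $(i,\ell,y+1)$. These three colors move from lane $\ell$ to $u$, from $u$ to $v$, and from $v$ to $\ell$, respectively. Requests of one color are edge-disjoint.

Each zone permutes only the colors in its window. Since arc indices increase along $\Pi$, it takes the color on lane $s$ to lane $t$.

Consider the color that is on lane $q(\tau-1,j)$ just before $Z(\tau,1)$. It passes above the windows of the zones $Z(\tau,j')$ with $j'<j$. Zone $Z(\tau,j)$ takes it to lane $q(\tau,j)$, and it then passes below the windows with $j'>j$.

Thus color $q(0,j)$ starts at $(0,q(0,j),1)$ and finishes at $(R,j,1)$, and we can give it to $P_j$. The load on $e^*$ is $b\le c$, and the coloring bounds all other loads by $k$. □

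### 2.2. Following a color through a zone

Fix a direct solution $\mathcal Q$ with a coloring. A color is *idle* on an edge if no path of that color uses the edge. By (A), the *deficit* $\Delta=U-|\mathcal Q|$ satisfies
$$
\begin{aligned}
\Delta={}&\#\{\text{idle (color, bridge) pairs}\}\\
&+\#\{\text{rejected short requests}\}+\#\{\text{rejected closing requests}\}.
\end{aligned}\tag{2}
$$
A zone is *clean* if all its short requests are served and no color is idle on any of the $M+1$ bridges that touch its blocks.

**Lemma 3.** *In a clean zone, at most one (color, edge) pair of type $(x,y)$ is idle if $x$ is a label and $y\le3$. No pair of any other type is idle.*

**Proof:** Fix a schedule $\theta$, and compare $\mathcal Q$ with $S_\theta$ on the requests that meet the zone. Both contain all the short requests and $k(M+1)$ long ones. So $\mathcal Q$ arises from $S_\theta$ by removing some long requests and adding equally many schedule-dependent requests of this zone.

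By (B), each added request uses exactly one edge of type $(x,y)$ in the zone, and each removed request uses at most one. The total load on the $M$ edges of this type is therefore at least as large under $\mathcal Q$ as under $S_\theta$. By (D), the latter total is $kM-1$ if $x$ is a label and $y\le 3$, and $kM$ otherwise. □

Call a color *steady* if it is idle on no bridge. Its *entry lane* and *exit lane* for a zone are the lanes of its requests on the bridges just before and just after the zone. For a given zone, put $\rho(x)=t$ if $x$ is in the window, and $\rho(x)=x$ otherwise.

**Lemma 4.** *Suppose that a steady color enters a zone on lane $x$ and exits on lane $x'$.*

*(a) We have $x'\ge\rho(x)$.*

*(b) If the zone is clean, $x=s$ and $x'=t$, then $H$ has a rainbow path.*

**Proof:** List the requests of this color clockwise, from the entry bridge to the exit bridge. If one ends at $z$ and the next starts at $z'$, then $z$ and $z'$ lie in the same block, since the color is steady. Moreover $z'$ is not before $z$, and the color is idle between them.

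(a) Every stop $(i,w',y)$ of a lane $w$ in this zone satisfies $\rho(w')=\rho(w)$. Since $\rho$ is nondecreasing, the $\rho$-value of the lane never decreases along the list. Hence $x'\ge\rho(x')\ge\rho(x)$.

(b) Suppose that the color changes from a lane $u\in W$ to another lane between $z$ and $z'$, in the $r$-th block $i$ of the zone. Let $\ell=\lambda(a_r)$. By (C), $z\ne z'$, so the color is idle on the edge following $z$. Lemma 3 excludes $z=(i,u,1)$. Hence $z$ is $(i,\ell,2)$ or $(i,\ell,3)$. The same lemma shows that $z'$ is not beyond $(i,\ell,4)$.

If $z'=(i,\ell,4)$, the color is now on lane $\ell$. Inside the zone, a request starting at $(i,\ell,4)$ ends at $(i+1,\ell,4)$, and no color is idle on an edge of type $(\ell,4)$. The color would therefore stay on lane $\ell$ and exit there, contrary to $x'=t$.

So $z=(i,\ell,2)$ and $z'=(i,\ell,3)$. The color moves from the tail of $a_r$ to its head, and is idle on an edge of type $(\ell,2)$. By induction, its lane changes trace an $s$-$t$ path in $H$. By Lemma 3, each label occurs on that path at most once. □

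### 2.3. The whole reduction

**Theorem 5.** *Let the parameters satisfy (1). If $H$ has a rainbow path, then $OPT=U$. Otherwise*
$$OPT\le U-\frac{T}{T+2}\,b .$$

**Proof:** First consider a solution with $f\ge1$ indirect routes. Each such route uses at least $R-1$ bridges. Hence at most $kR-f(R-1)$ long requests are routed directly, and the profit is at most
$$kR-f(R-1)+2(R-1)+b+f=U-f(R-2)\le U-2b. \tag{3}$$
Here we used $R-2=bTM-1\ge2b$. Direct solutions have profit at most $U$ by (2). With Lemma 2, this proves the first assertion.

Now assume that $H$ has no rainbow path. By (3), it suffices to consider a direct solution, with deficit $\Delta$. Let $J$ be the set of indices $j$ for which $P_j$ is served in a steady color. Served closing requests share $e^*$ and so have distinct colors. Thus (2) gives
$$b-|J|\le\Delta. \tag{4}$$

We claim that, for $j\in J$, none of $Z(1,j),\dots,Z(T,j)$ is clean. Follow the color of $P_j$. Let $x_0$ be its lane on bridge 1, and let $x_\tau$ be its exit lane from $Z(\tau,b)$. Its requests on bridges $1$ and $R$ are edge-disjoint from $P_j$, so
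$$x_0\ge q(0,j)\qquad\text{and}\qquad x_T\le j=q(T,j). \tag{5}$$

Suppose that $x_{\tau-1}\ge q(\tau-1,j)$, and apply Lemma 4 to the zones $Z(\tau,j')$ in turn.

- For $j'<j$, the window lies below $q(\tau-1,j)$. The color therefore enters $Z(\tau,j)$ on a lane at least $x_{\tau-1}$.
- It exits $Z(\tau,j)$ on a lane at least $q(\tau,j)$. By part (a), equality requires the entry lane to be $q(\tau-1,j)$. By part (b), it also requires that the zone is not clean.
- For $j'>j$, the window lies above $q(\tau,j)$. A lane at least $q(\tau,j)$ remains so, and a lane greater than $q(\tau,j)$ remains greater.

Hence $x_\tau\ge q(\tau,j)$, with equality only if $x_{\tau-1}=q(\tau-1,j)$ and $Z(\tau,j)$ is not clean. By (5), equality holds at $\tau=T$, and therefore at every $\tau$. This proves the claim.

At least $T|J|$ zones are thus not clean. Each unit counted in (2) affects at most two zones, so $T|J|\le2\Delta$. Together with (4), this gives $b\le\Delta(1+2/T)$. □

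## 3. Lower bounds for MPR

We now choose the parameters. A large $T$ makes the gap exactly $b$, while $T=\sqrt k$ allows $b$ to be almost $k$.

**Theorem 6.** *Fix $0<\varepsilon<1/2$ and an integer function $c=c(k)$, computable in time polynomial in $k$, with $1\le c(k)\le k$. Restrict MPR to unit profits and to rings with one edge of capacity $c$ and all others of capacity $k$. Assume $P\ne NP$.*

*(a) If $c(k)\le k^{1-\varepsilon}$ for all large $k$, no polynomial-time algorithm has additive error $c-1$.*

*(b) Without that restriction on $c$, no polynomial-time algorithm has additive error $(1-k^{\varepsilon-1/2})\,c$.*

**Proof:** (a) Choose $k$, polynomially bounded in $h$, such that $k^\varepsilon\ge2h+1$ and $c\le k^{1-\varepsilon}$. Take $b=c$ and $T=2c$. Then $Th+b=(2h+1)c\le k$, so (1) holds. The gap in Theorem 5 is
$$\frac{T}{T+2}\,b=\frac{c^2}{c+1}>c-1 .$$

(b) Choose a square $k=T^2$, polynomially bounded in $h$, such that $k^\varepsilon>h+2$. Then $T>h+2$. Take $b=\min\{c,k-Th\}$. This is a positive integer satisfying (1), and $b\ge(1-h/T)c$. The gap is
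$$\frac{T}{T+2}\,b\ \ge\ \Big(1-\frac2T\Big)\Big(1-\frac hT\Big)c\ \ge\ \Big(1-\frac{h+2}{T}\Big)c\ >\ (1-k^{\varepsilon-1/2})\,c. \tag{6}$$

In either case the instance has polynomial size. An algorithm with the stated error would return profit greater than $U-bT/(T+2)$ exactly when $H$ has a rainbow path. By Lemma 1, this implies $P=NP$. □

The two extreme values of $c$ give the following.

**Corollary 7.** *(a) Unless $P=NP$, no polynomial-time algorithm for MTR has additive error $k-k^{1/2+\varepsilon}$, for any fixed $0<\varepsilon<1/2$.*

*(b) With $k$ part of the input, MPR is NP-hard for unit profits when one edge has capacity 1 and all others have capacity $k$. So is finding a largest $k$-colorable induced subgraph of a circular-arc graph that becomes an interval graph when one vertex is deleted.*

**Proof:** Take $c=k$ in Theorem 6(b) and $c=1$ in Theorem 6(a). For the last assertion, use the edge-intersection graph of the direct routes in the construction with $b=c=1$. Deleting $P_1$ leaves an interval graph. The $k$-colorable induced subgraphs correspond exactly to the direct solutions, so Lemma 2 and Theorem 5 apply. □

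We turn to approximation ratios. On rings with an edge of bounded capacity, the ratio 2 can be improved by giving private colors to the paths through that edge. We use the result of Li et al. (2005) that the problem on a chain, with arbitrary capacities and profits, is solvable in polynomial time.

**Theorem 8.** *Fix an integer $c\ge1$, and restrict MPR to rings having an edge of capacity $c$. There is a polynomial-time $(1+c/k)$-approximation algorithm. Unless $P=NP$, there is none with ratio $1+k^{-1-\varepsilon}$ for any fixed $\varepsilon>0$, even for unit profits.*

**Proof:** Let $e$ have capacity $c$. Enumerate all sets $F$ of at most $\min\{c,k\}$ requests whose routes through $e$ together respect the capacities. Give each member of $F$ its own color. Solve the chain obtained by deleting $e$, using the remaining requests, the residual capacities and $k-|F|$ colors. Requests that use an edge of residual capacity zero are discarded first. Return the best of these $O(m^c)$ solutions.

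Split an optimal solution into $k+c$ parts, some possibly empty: $c$ parts holding at most one path through $e$ each, and the $k$ color classes of the other paths. The $k$ most profitable parts have total profit at least $\frac{k}{k+c}OPT$. Their union is feasible in the iteration where $F$ consists of the requests they route through $e$. This proves the upper bound.

For the lower bound, take $b=1$ and $T=2$, so that $R=2M+1$. Choose a polynomially bounded $k\ge\max\{c,2h+1\}$ with $k^\varepsilon>2R$. Then $U\le2kR<k^{1+\varepsilon}$. An algorithm with ratio $1+k^{-1-\varepsilon}$ loses less than one request, so it finds an optimum. By Theorem 5, it decides the rainbow path problem. □

## 4. Lower bound for MPBR

Cutting a bidirected ring can lose $k$ requests in each direction. Running the construction in both directions shows that nearly all of this loss is unavoidable.

**Theorem 9.** *Fix $0<\varepsilon<1/2$. Unless $P=NP$, no polynomial-time algorithm for MPBR has additive error $2(k-k^{1/2+\varepsilon})$, even for unit profits and $c'=c''=k$.*

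**Proof:** Take the instance from Theorem 6(b) with $c=k$. Replace every edge by two opposite arcs of capacity $k$, and every request $\{z,z'\}$ by $(z,z')$ and $(z',z)$. The direct routes of these two requests are the two orientations of the original direct route.

A direct solution is now a pair of independent direct solutions of the undirected instance, one in each direction. Its profit can be $2U$ if $H$ has a rainbow path, and is at most $2U-2bT/(T+2)$ otherwise.

Suppose that a solution has $f\ge1$ indirect routes. The bridge arcs have total capacity $2kR$, and each indirect route uses at least $R-1$ of them. As in (3), the profit is at most
$$2kR-f(R-1)+4(R-1)+2b+f=2U-f(R-2)\le2U-2b .$$

The gap between the two cases is therefore at least $2bT/(T+2)$. By (6), it exceeds $2(k-k^{1/2+\varepsilon})$, and Lemma 1 completes the proof. □

## 5. Conclusion

Unless $P=NP$, the additive error of the ring algorithm of Li et al. is exactly optimal when the smallest capacity is at most $k^{1-\varepsilon}$, and optimal up to a factor $1+o(1)$ for larger capacities. Their bidirected algorithm is asymptotically optimal in the same sense when $c'=c''=k$. Their exact algorithm for chains cannot be extended even to rings closed by one edge of capacity one.

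The optima of our instances are much larger than $k$, so these bounds do not by themselves exclude a polynomial-time approximation scheme. They also leave open the second-order term for MTR: can a polynomial-time algorithm achieve additive error $k-\Omega(\sqrt k)$?
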